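# Convolution Hashing Has Polynomially Large Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based generators of SAT witnesses divide the witnesses of a formula into cells and sample from a small cell. The uniform generator of Bellare, Goldreich and Petrank requires every cell to be small. The near-uniform generator UniWit inspects a single cell, and uses inexpensive convolution (Toeplitz) hashing over $\mathbb F_2$. We show that convolution hashing cannot meet the stronger requirement. There is a constant $c>0$ such that, for every sufficiently large $N=2^m$, some set of $N$ strings of length $\lceil 1.07m\rceil$ has a cell of size at least $N^c$ under *every* convolution hash function with $N$ cells. For all large $n$, we also construct a CNF formula with $n$ variables and size $O(n)$ on which the uniform generator, run with convolution hashing and any cell-size threshold up to $2^{c'n^{1/3}}$, succeeds with probability at most $2^{-c'n^{1/3}}$. The constants $c,c'$ are small, and the results are asymptotic.

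## 1 Introduction

Directed random testing exercises a hardware design with stimuli drawn from the solutions of a set of constraints. These solutions are too numerous to list, so generators with provable guarantees use a random hash function to split them into *cells*, and list one cell with a SAT solver. The choice of hash family governs both the work done by the solver and the guarantee obtained.

Earlier generators make one of two demands on the hash function. The BGP algorithm of Bellare, Goldreich and Petrank [3] insists that all cells be smaller than a threshold, called the *pivot*. Its output is exactly uniform, but it uses highly independent hash functions that solvers handle poorly. The UniWit algorithm of Chakraborty, Meel and Vardi [7] asks only that one random cell be small. It is implemented with the pairwise independent convolution family $H_{conv}$, and settles for near-uniformity.

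UniWit thus changes both the hash family and the test applied to it. Limited independence does not by itself force the weaker test. Dhar and Dvir [9] showed that a random linear map over $\mathbb F_2$ balances all cells once their average size is a suitable polynomial in the number of variables. This raises a question: *Can convolution hashing also keep every cell small, so that the BGP algorithm can be run with the hash functions of UniWit?*

We show that it cannot. Our main result (Theorem 3) gives, for all large $m$, a set of $N=2^m$ strings of length $\lceil1.07m\rceil$ on which every convolution hash function with $N$ cells has a cell of size at least $N^c$. Here $c>0$ is an absolute constant, and $c=1/62000$ works for infinitely many $m$. Pairwise independence bounds the expected size of the largest cell by $\sqrt{2N}$, so its worst-case value is $N^{\Theta(1)}$. For a random linear map, the corresponding value is $O(\log N/\log\log N)$ [11]. The same sets defeat polynomial-remainder hashing and truncated multiplication in binary fields written in a polynomial basis.

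We know of no earlier superlogarithmic lower bound for convolution hashing. For its integer counterpart, $((ax+b)\bmod p)\bmod N$, the best published lower bound that we know is $\exp(\Omega(\log N/\log\log N))$ [2]. That construction is limited by the scarcity of small primes, and small irreducible polynomials are just as scarce. We get past this obstacle by evaluating polynomials in one variable at *pairs* of points of a curve with many rational points. Our argument uses positive characteristic, and gives no new bound for the integer family.

We also realize a variant of the example as a CNF formula of size $O(n)$, with all $n$ variables hashed. On this formula, the BGP algorithm with convolution hashing needs either a pivot or an expected number of runs of size $2^{\Omega(n^{1/3})}$ (Theorem 4).

Section 2 fixes notation, and Section 3 describes the earlier results on which we build. Section 4 develops the construction and proves the main theorem. Section 5 treats CNF formulas, and Section 6 discusses limitations and open questions.

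## 2 Notation and Preliminaries

Let $R\subseteq\{0,1\}^n$ and $h:\{0,1\}^n\to\{0,1\}^m$. The *cells* of $R$ are the sets $R\cap h^{-1}(\alpha)$ for $\alpha\in\{0,1\}^m$. We write $\mathrm{load}(R,h)$ for the size of the largest cell, and $R_F$ for the set of witnesses of a formula $F$.

A member of the family $H_{conv}(n,m,2)$ [7, 14] is specified by $a\in\{0,1\}^{n+m-1}$ and $b\in\{0,1\}^m$. Its output bits are
$$h(y)[i]=b[i]\oplus\bigoplus_{j=1}^n \bigl(y[j]\wedge a[i+j-1]\bigr),\qquad 1\le i\le m .$$
Up to the order of the rows, the linear parts of these maps are exactly the $m\times n$ Toeplitz matrices. The family is pairwise independent. Hence, if $|R|=N=2^m$, the squared cell sizes have expected sum less than $2N$, and $\mathsf E[\mathrm{load}(R,h)]\le\sqrt{2N}$.

Let $\mathcal P_n$ be the space of polynomials in $\mathbb F_2[t]$ of degree less than $n$. We identify a string $y$ with $\sum_j y[j]t^{j-1}\in\mathcal P_n$. Extend $a$ to an infinite sequence, and let $\lambda$ be the linear functional on $\mathbb F_2[t]$ with $\lambda(t^r)=a[r+1]$. Then
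$$h(y)[i]=b[i]+\lambda(t^{i-1}y).$$
The extension does not affect $h$. For a fixed $h$ we extend by zeros, and for a random $h$ we extend by independent uniform bits.

**Lemma 1.** *Let $x,d\in\mathbb F_2[t]$ and $k\ge1$. Suppose that $\lambda(t^rd)=0$ for $0\le r<m+k-1$. Then all elements of $\mathcal P_n$ of the form $x+ud$, with $u\in\mathcal P_k$, have the same hash value.*

*Proof.* For $1\le i\le m$, the polynomial $t^{i-1}u$ has degree less than $m+k-1$. Hence $\lambda(t^{i-1}ud)=0$. ∎

We use standard facts about a function field $E$ of genus $g$ with full constant field $\mathbb F_q$ [17]. For a divisor $D$, the space $\mathcal L(D)$ consists of $0$ and the functions $f$ with $(f)+D\ge0$. If $D\ge0$, a nonzero element of $\mathcal L(D)$ has at most $\deg D$ zeros, counted with multiplicity. If $\deg D>2g-2$, the Riemann–Roch theorem gives $\dim\mathcal L(D)=\deg D+1-g$. For a finite separable extension $E'/E$ with the same constant field, the Hurwitz formula gives $g(E')-1\ge[E':E]\,(g(E)-1)$.

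## 3 Related Algorithms and Constructions in Prior Work

We first state the BGP algorithm with convolution hashing and an arbitrary pivot. The original uses $n$-wise independent hash functions and a pivot of $2n^2$. The symbol $\bot$ denotes failure.

```
Algorithm BGPconv(F, pivot)            /* F has n variables */
1: if |R_F| ≤ pivot, return a uniform element of R_F
2: for m = 0, 1, ..., n
3:     draw h uniformly from H_conv(n, m, 2)
4:     if load(R_F, h) ≤ pivot
5:         draw α from {0,1}^m and j from {1, ..., pivot}, uniformly
6:         return the j-th witness in cell α, or ⊥ if there is none
7: return ⊥
```

If the test in line 4 passes, each witness is returned with probability $1/(2^m\cdot\mathrm{pivot})$. This gives the following property, which holds for any hash family.

**Theorem 1 ([3]).** *A successful run returns a uniformly distributed witness. A run that passes line 4 with $m$ output bits succeeds with probability $|R_F|/(2^m\cdot\mathrm{pivot})$.*

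The algorithm is therefore efficient only if line 4 passes before $2^m$ greatly exceeds $|R_F|$. This is a question about maximum load.

For $N$ keys and $N$ cells, Alon et al. [1] used subfields to force a load of $\sqrt N$ for linear maps over a large field of square order. Dhar and Dvir [9] observed that this example excludes their guarantee for general universal families, and left open which other families enjoy it. For the integer family, Knudsen [12] proved an upper bound of $O((N\log N)^{1/3})$ on the expected load. Bakshi et al. [2] proved the lower bound quoted in the introduction, for every seed, building on work of Konyagin, Ruzsa and Schlag [13]. They report that Zamir obtained the same bound independently.

We borrow two ideas from this line of work. The first is that a set containing a progression in each of many directions has a large cell under every seed [2, Theorem 2.8]. The second is that such a set can be made small by starting the progression with direction $d$ at $d^2$. This device is standard for Kakeya sets over finite fields (see [15]), and Green and Ruzsa [10] apply it modulo many primes at once.

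Curves with many points have removed similar logarithmic losses elsewhere. Examples include multiplication algorithms [8], embeddings of coordinatewise multiplication in a finite field [6], and the recent sum-product counterexamples in positive characteristic [4]. We use the following tower.

**Theorem 2 (Stichtenoth [16, Theorem 1.7 and Section 2]).** *Let $\ell$ be a power of $2$ and $q=\ell^2$. Let $F_j=\mathbb F_q(x_0,\dots,x_j)$, where $x_0$ is transcendental and*
$$x_{i+1}^\ell+x_{i+1}=x_i^\ell/(x_i^{\ell-1}+1).$$
*Put $t=x_0^\ell+x_0$ and $z=t^{\ell-1}$, and let $E_j$ be the Galois closure of $F_j/\mathbb F_q(z)$. Then:*

1. *$[F_j:F_0]=\ell^j$, and $E_j$ has full constant field $\mathbb F_q$.*
2. *$[E_j:\mathbb F_q(t)]$ is a power of $2$ that tends to infinity with $j$.*
3. *The place $z=1$ splits completely in $E_j$.*
4. *$g(E_j)\le[E_j:\mathbb F_q(t)]$.*

## 4 The Construction: Design and Analysis

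Lemma 1 tells us what to look for. Suppose $V$ is a space of polynomials of dimension at least $m+k$. For every $h$, some nonzero $d\in V$ satisfies the conditions of the lemma. It therefore suffices to find a set of at most $2^m$ keys that contains, for each $d\in V$, many keys of the form $x_d+ud$ with $u\in\mathcal P_k$. For a polynomial load, we need $k$ to be linear in $m$.

To make these progressions overlap, we use the identity $\delta^2+\beta\delta=\delta(\delta+\beta)$. In a field of characteristic $2$, the map $\delta\mapsto\delta^2+\beta\delta$ is additive, and it is two-to-one when $\beta\neq0$. Thus choosing $x_d\equiv d^2$ modulo an irreducible polynomial saves one bit in the description of $x_d+ud$. However, distinct irreducible polynomials of total degree $O(m)$ number only $O(m/\log m)$, and we must save more than $k$ bits.

The way out is that $u$ and $d$ need not range over all polynomials of the permitted degrees. A map that respects products of elements of two chosen subspaces is enough, and such a map can have linearly many field components.

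Call $M$ *admissible* if $M=2^{16j-8}$ for some integer $j\ge1$. For admissible $M$, put
$$n_0=65281\,M,\qquad k=769\,M .$$

**Lemma 2.** *For every admissible $M$, there are $\mathbb F_2$-subspaces $U,V\subseteq W\subseteq\mathcal P_{n_0}$, a product $B=\prod_\omega K_\omega$ of subfields of $\mathbb F_{2^{16}}$, and an $\mathbb F_2$-linear map $\varphi:W\to B$ with the following properties.*

- *(a) $\dim U=M$ and $U\subseteq\mathcal P_k$.*
- *(b) $\dim_{\mathbb F_2}B=62500\,M$ and $\varphi(V)=B$.*
- *(c) If $u\in U$ and $d\in V$, then $ud\in W$ and $\varphi(ud)=\varphi(u)\varphi(d)$.*
- *(d) If $u\in U$ is nonzero, then $\varphi(u)$ has at least $3813\,M$ nonzero components.*

From now on, $\ell=256$ and $q=2^{16}$. Since the keys must have coefficients in $\mathbb F_2$, we first adapt Theorem 2.

**Lemma 3.** *For every power of two $M$, there is a Galois extension $E/\mathbb F_2(t)$ with full constant field $\mathbb F_q$ such that $[E:\mathbb F_q(t)]=M$ and $g(E)\le M$. Moreover, each place $t=\alpha$ with $\alpha\in\mathbb F_{256}^*$ splits completely in $E/\mathbb F_q(t)$.*

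*Proof.* In Theorem 2, choose $j$ with $[E_j:\mathbb F_q(t)]\ge M$, and let $F'=\mathbb F_2(x_0,\dots,x_j)$. The defining equations have coefficients in $\mathbb F_2$, so $[F':\mathbb F_2(x_0)]\le\ell^j$. Since $[F_j:\mathbb F_2(x_0)]=16\ell^j$ and $F_j=\mathbb F_qF'$, we have $[F_j:F']=16$. Hence $F_j$ has an automorphism that fixes every $x_i$ and acts on $\mathbb F_q$ by squaring.

Any extension of this automorphism to an algebraic closure preserves $F_j$ and $\mathbb F_q(z)$. It therefore preserves $E_j$, and it fixes $t$. Together with $\mathrm{Gal}(E_j/\mathbb F_q(t))$, it generates a group of at least $16[E_j:\mathbb F_q(t)]$ automorphisms of $E_j$ over $\mathbb F_2(t)$. Thus $E_j/\mathbb F_2(t)$ is Galois, and its group is a $2$-group.

A normal subgroup of a finite $2$-group contains, for each divisor of its order, a subgroup of that order that is normal in the whole group. Choose such a subgroup of index $M$ in $\mathrm{Gal}(E_j/\mathbb F_q(t))$, and let $E$ be its fixed field. Then $E/\mathbb F_2(t)$ is Galois and $[E:\mathbb F_q(t)]=M$. The places $t=\alpha$ lie above $z=1$, so they split completely in $E_j$, and hence in $E$. Finally, $g(E)-1\le(g(E_j)-1)/[E_j:E]<M$. ∎

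*Proof of Lemma 2.* Take $E$ from Lemma 3. Let $\Gamma=\mathrm{Gal}(E/\mathbb F_2(t))$ and $G=\mathrm{Gal}(E/\mathbb F_q(t))$. Then $|\Gamma|=16M$, and $G$ is the kernel of the action of $\Gamma$ on $\mathbb F_q$. Let $D$ be the pole divisor of $t$ in $E$. It has degree $M$ and is fixed by $\Gamma$. Put $Q=256M$, which is a power of $q$ because $M$ is admissible.

For $1\le e\le255$, define
$$L_e=\mathcal L(eD),\qquad A_e=\mathrm{span}_{\mathbb F_q}\{f\,\tilde f^{\,Q}: f,\tilde f\in L_e\}.$$
These spaces increase with $e$ and are preserved by $\Gamma$. Let $A_e^\Gamma$ be the $\mathbb F_2$-space of fixed elements of $A_e$. Its elements lie in both $\mathbb F_2(t)$ and $\mathcal L(e(Q+1)D)$, so
$$A_e^\Gamma\subseteq\mathcal P_{e(Q+1)+1}.\tag{1}$$

*Step 1: Evaluation at pairs of places.* We use the independence argument from Bombieri's version of Stepanov's method [5]. Let $v$ be the valuation at a place above $t=1$. This place is rational, so Gaussian elimination gives a basis $(f_i)$ of $L_{255}$ with distinct valuations. These satisfy $0\le v(f_i)\le255M<Q$. The products $f_if_j^Q$ therefore have distinct valuations $v(f_i)+Qv(f_j)$, and are linearly independent over $\mathbb F_q$. The map $(f,\tilde f)\mapsto f\tilde f^{\,Q}$ is $\mathbb F_q$-bilinear, so it identifies $L_{255}\otimes_{\mathbb F_q}L_{255}$ with $A_{255}$.

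Let $\Sigma\subseteq\mathbb F_{256}^*$ be closed under squaring, with $s=|\Sigma|\le253$. Let $\Omega$ be the set of the $sM$ places of $E$ at which $t$ takes a value in $\Sigma$. By the identification above, there is a unique $\mathbb F_q$-linear map $\mathrm{ev}:A_{255}\to\mathbb F_q^{\Omega\times\Omega}$ with
$$\mathrm{ev}(f\tilde f^{\,Q})(P,P')=f(P)\,\tilde f(P')\qquad(f,\tilde f\in L_{255}).$$
Since $L_3L_{252}\subseteq L_{255}$, checking on spanning elements gives
$$ud\in A_{255}\quad\text{and}\quad\mathrm{ev}(ud)=\mathrm{ev}(u)\,\mathrm{ev}(d)\qquad(u\in A_3,\ d\in A_{252}).\tag{2}$$

The divisor $(s+2)D-\sum_{P\in\Omega}P$ has degree $2M>2g(E)-2$. By Riemann–Roch, evaluation maps $L_{s+2}$ onto $\mathbb F_q^\Omega$. Consequently, $\mathrm{ev}$ maps $A_{s+2}$ onto $\mathbb F_q^{\Omega\times\Omega}$.

*Step 2: Passing to fixed elements.* The group $\Gamma$ preserves $\Omega$, because $\Sigma$ is closed under squaring. It acts on functions $\theta:\Omega\times\Omega\to\mathbb F_q$ by
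$$(\gamma\theta)(\gamma P,\gamma P')=\gamma(\theta(P,P')).$$
The identity $(\gamma f)(\gamma P)=\gamma(f(P))$ shows that $\mathrm{ev}$ commutes with $\Gamma$. Let $B_\Sigma$ be the ring of fixed functions.

Choose a representative $\omega$ of each orbit of $\Gamma$ on $\Omega\times\Omega$, and let $\Gamma_\omega$ be its stabilizer. By complete splitting, $G$ acts freely on $\Omega$. Hence $\Gamma_\omega$ acts faithfully on $\mathbb F_q$. Let $K_\omega$ be its fixed field in $\mathbb F_q$. A fixed function is determined by its values at the representatives, and its value at $\omega$ can be any element of $K_\omega$. Thus $B_\Sigma\cong\prod_\omega K_\omega$ as rings. We have $[K_\omega:\mathbb F_2]=16/|\Gamma_\omega|=|\Gamma\omega|/M$, where $\Gamma\omega$ is the orbit of $\omega$. Summing over orbits gives
$$\dim_{\mathbb F_2}B_\Sigma=|\Omega|^2/M=s^2M.\tag{3}$$

Suppose $\theta$ has value $\beta$ at $\omega$ and vanishes elsewhere. Then $\sum_{\gamma\in\Gamma}\gamma\theta$ has value $\mathrm{Tr}_{\mathbb F_q/K_\omega}(\beta)$ at $\omega$, and vanishes on all other orbits. The trace is surjective, so every element of $B_\Sigma$ equals $\sum_\gamma\gamma\theta$ for some function $\theta$. By Step 1, $\theta=\mathrm{ev}(y)$ for some $y\in A_{s+2}$. The element $\sum_\gamma\gamma y$ is then a fixed preimage of $\sum_\gamma\gamma\theta$. Therefore
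$$\mathrm{ev}(A_{s+2}^\Gamma)=B_\Sigma.\tag{4}$$

*Step 3: Choosing the spaces.* Applying (3) and (4) with $\Sigma=\{1\}$ gives $\dim A_3^\Gamma\ge M$. Let $U$ be an $M$-dimensional subspace of $A_3^\Gamma$. As $3(Q+1)+1=768M+4\le k$, property (a) follows from (1).

For the rest of the proof, take $\Sigma=\{\alpha\in\mathbb F_{256}^*:\alpha^5\ne1\}$, so that $s=250$. Set
$$V=A_{252}^\Gamma,\qquad W=A_{255}^\Gamma,\qquad B=B_\Sigma,\qquad\varphi=\mathrm{ev}|_W.$$
Since $255(Q+1)+1=65280M+256\le n_0$, we have $W\subseteq\mathcal P_{n_0}$. Property (b) follows from (3) and (4), and property (c) from (2).

For (d), write a nonzero $u\in U$ as $\sum_j f_j\tilde f_j^{\,Q}$, where $(\tilde f_j)$ is a basis of $L_3$ and the $f_j\in L_3$ are not all zero. Any nonzero element of $L_3$ is nonzero at $247M$ or more of the $250M$ places of $\Omega$. Hence $\sum_jf_j(P)\tilde f_j$ is a nonzero element of $L_3$ for at least $247M$ places $P\in\Omega$. For each such $P$, it is nonzero at $247M$ or more places $P'\in\Omega$. Thus $\mathrm{ev}(u)$ is nonzero on at least $(247M)^2$ pairs. Its support is a union of orbits of size at most $16M$, and so contains at least $61009M/16>3813M$ orbits. ∎

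**The key set.** For nonzero $u\in U$, define
$$S_u=\{w\in W:\ \varphi(w)=\delta^2+\varphi(u)\,\delta\ \text{ for some }\delta\in B\}.$$
For each $d\in V$, use (b) to choose $x_d\in V$ with $\varphi(x_d)=\varphi(d)^2$.

**Lemma 4.** *For every nonzero $u\in U$, we have $|S_u|\le2^{61468M}$, and $x_d+ud\in S_u$ for all $d\in V$.*

*Proof.* The map $\delta\mapsto\delta^2+\varphi(u)\delta$ is $\mathbb F_2$-linear on $B$. In the component $K_\omega$, its kernel is $\{0,\varphi(u)_\omega\}$. By (d), its image has codimension at least $3813M$ in $B$. Since $\varphi$ is onto, $S_u$ has the same codimension in $W$. Hence $\dim S_u\le n_0-3813M=61468M$. The second assertion follows from (c), with $\delta=\varphi(d)$. ∎

**Analysis of the load.** The union of the sets $S_u$ has at most $2^{61469M}$ elements, yet it contains progressions in at least $2^{62500M}-1$ directions. The gap of $1031M$ between the exponents exceeds $k$, which is what we need.

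**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $m\ge2^{30}$ and $n\ge1.07m$, there is a set $R\subseteq\{0,1\}^n$ of size $2^m$ such that*
$$\mathrm{load}(R,h)\ge2^{cm}\qquad\text{for every }h\in H_{conv}(n,m,2).$$
*For infinitely many $m$, this holds with $c=1/62000$.*

*Proof.* Suppose first that $M$ is admissible and that, for some integer $J\ge1$,
$$(61468J+1)M\le m\le(62500J-769)M.\tag{5}$$
Concatenate $J$ copies of the construction, with the same multiplier $u$ in each:
$$R_0=\bigcup_{0\ne u\in U}\Bigl\{\sum_{j=0}^{J-1}t^{jn_0}w_j\ :\ w_0,\dots,w_{J-1}\in S_u\Bigr\}.$$
By Lemma 4, $|R_0|\le2^{(61468J+1)M}\le2^m$. Also $R_0\subseteq\mathcal P_n$, because $Jn_0\le\frac{65281}{61468}m<1.07m$. Let $R$ be any subset of $\mathcal P_n$ of size $2^m$ that contains $R_0$.

Fix $h$. The polynomials $d=\sum_jt^{jn_0}d_j$ with all $d_j\in V$ form a space of dimension at least $62500JM\ge m+k$. Hence some nonzero $d$ in this space satisfies the $m+k-1$ homogeneous linear conditions of Lemma 1. Put $x=\sum_jt^{jn_0}x_{d_j}$. By Lemma 4, $x+ud\in R_0$ for every nonzero $u\in U$. These keys are distinct since $d\ne0$, and by Lemma 1 they lie in one cell. Thus $\mathrm{load}(R,h)\ge2^M-1$.

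Taking $J=1$ and $m=61469M$ gives the last assertion, since $M-1\ge61469M/62000$ for $M\ge256$.

For general $m\ge2^{30}$, let $M$ be the largest admissible number with $2^{22}M\le m$. Then $M>m/2^{38}$. The intervals (5) for $J$ and $J+1$ overlap whenever $1032J\ge62238$, which holds for $J\ge61$. They therefore cover all integers from $(61468\cdot61+1)M$ onwards. This number is less than $2^{22}M$, so (5) holds for some $J$. As $2^M-1\ge2^{M/2}$, we may take $c=2^{-39}$. ∎

Enlarging the average cell does not quickly repair the imbalance. If we add arbitrary keys until $|R|=2^{m+\lfloor cm/2\rfloor}$, every $h$ still has a cell at least $2^{cm/2}$ times the average size. So, for $n\ge 1.07m$, a guarantee that convolution hashing keeps all cells within a constant factor of the average requires an entropy loss $\log_2|R|-m$ of $\Omega(m)$. For random linear maps, $O(\log n)$ suffices [9].

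**Other hash families.** Theorem 3 holds for every seed, so it covers any distribution on Toeplitz matrices, including circulant ones and those generated by shift registers. It also covers the following maps.

**Corollary 1.** *Let $m,n,R$ be as in Theorem 3. Let $p,p'\in\mathbb F_2[t]$, with $\deg p=\nu\ge m$. Let $h(y)$ consist of the coefficients of $t^{\nu-m},\dots,t^{\nu-1}$ in $p'y\bmod p$. Then $\mathrm{load}(R,h)\ge2^{cm}$.*

*Proof.* Let $\lambda(y)$ be the coefficient of $t^{\nu-1}$ in $\rho=p'y\bmod p$. If $\deg\rho<\nu-m$, then $\lambda(t^iy)=0$ for $0\le i<m$. Otherwise, $i=\nu-1-\deg\rho$ lies in this range and gives $\lambda(t^iy)=1$. So $h$ has the same kernel as the linear convolution hash function defined by $\lambda$, and therefore the same cells. ∎

The case $\nu=m$, $p'=1$ is polynomial-remainder hashing. The case of an irreducible $p$ of degree $n$ is multiplication in $\mathbb F_{2^n}$ followed by truncation to the leading $m$ coefficients.

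## 5 Results for CNF Formulas

Describing our key set by a small circuit would not give a hard CNF formula. The generator hashes auxiliary variables too, and arbitrary auxiliary variables destroy the progressions. We therefore use only auxiliary variables that are coefficients of fixed polynomial multiples of the inputs.

**Theorem 4.** *There is a constant $c'>0$ such that, for every sufficiently large $n$, some satisfiable CNF formula $F$ with $n$ variables and $O(n)$ literals has the following property. For every integer pivot with $1\le\mathrm{pivot}\le2^{c'n^{1/3}}$, algorithm $\mathsf{BGPconv}(F,\mathrm{pivot})$ succeeds with probability at most $2^{-c'n^{1/3}}$.*

*Proof.* Let $M$ be the largest admissible number with $3n_0(4n_0^2+2)\le n$. Then $M=\Theta(n^{1/3})$. Choose $c'$ so that $c'n^{1/3}\le M-1$ for all large $n$.

*The formula.* The witnesses of $F$ will correspond bijectively to the pairs $(u,w)$ with $0\ne u\in U$ and $w\in S_u$. We arrange the variables in consecutive blocks of length $3n_0$, each representing a polynomial. The first two blocks hold $u,w\in\mathcal P_{n_0}$. Unit clauses set their remaining positions to zero.

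Extend $\varphi$ linearly to $\mathcal P_{n_0}$, and fix an $\mathbb F_2$-basis of each $K_\omega$. We need the values of at most $4n_0$ nonzero linear forms in $u$ or in $w$. These are the equations for $u\in U$, the equations for $w\in W$, and the bits of $\varphi(u)$ and $\varphi(w)$.

For $y=\sum_iy_it^i\in\mathcal P_{n_0}$, the form $\sum_{i\in I}y_i$ is the coefficient of $t^{n_0-1}$ in
$$\sum_{i\in I}t^{n_0-1-i}\,y .$$
Allocate one block to each partial sum of this expression. Each variable in such a block is the xor of at most two earlier variables, which at most four clauses enforce. There are at most $4n_0^2+2$ blocks in all. Unit clauses set any variables after the last block to zero.

Unit clauses now express $u\in U$ and $w\in W$, and one further clause expresses $u\ne0$. The remaining condition for $w\in S_u$ is that
$$\varphi(w)_\omega\in\{\delta^2+\varphi(u)_\omega\,\delta:\delta\in K_\omega\}\qquad\text{for every }\omega.$$
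Each of these $O(M)$ constraints involves at most $32$ variables, and so needs a bounded number of clauses. Hence $F$ has $O(n)$ literals. By Lemma 4, and since $0\in S_u$,
$$\mathrm{pivot}<2^M-1\le|R_F|\le2^{61469M}.$$

*Large cells.* Every block holds $pu+p'w$ for some fixed $p,p'\in\mathcal P_{n_0}$. Thus the whole witness is $Cu+C'w$ for fixed polynomials $C,C'$. For $d\in V$, put $Z_d=C+C'd$. By Lemma 4, the $2^M-1$ polynomials
$$Cu+C'(x_d+ud)=C'x_d+uZ_d\qquad(0\ne u\in U)$$
are distinct witnesses.

Let $m\le61600M$ and $r_0=m+k-1$, so that $r_0<n_0$. Call $d\in V$ *bad* for $h\in H_{conv}(n,m,2)$ if $\lambda(t^rZ_d)=0$ for $0\le r<r_0$. By Lemma 1, if some $d$ is bad then $\mathrm{load}(R_F,h)>\mathrm{pivot}$.

We claim that, for $d\ne d'$, the $2r_0$ polynomials $t^rZ_d$ and $t^rZ_{d'}$ with $0\le r<r_0$ are linearly independent. Suppose $fZ_d+f'Z_{d'}=0$ with $f,f'\in\mathcal P_{r_0}$. Each block of $Z_d$ and $Z_{d'}$ has degree less than $2n_0$. Multiplication by $f$ or $f'$ therefore causes no overflow between blocks. The first two blocks give $f+f'=0$ and $fd+f'd'=0$. It follows that $f=f'=0$, proving the claim.

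For random $h$, the events that $d$ is bad are thus pairwise independent, each with probability $2^{-r_0}$. By Chebyshev's inequality,
$$\mathsf{Pr}[\mathrm{load}(R_F,h)\le\mathrm{pivot}]\le 2^{r_0}/|V|\le2^{m-61731M-1}.$$

*The success probability.* The algorithm does not return in line 1. Summing the last bound over $m\le61600M$, it passes line 4 at such an $m$ with probability at most $2^{-131M}$. If it passes at a larger $m$, Theorem 1 bounds its conditional success probability by $2^{61469M-61600M}=2^{-131M}$. The total is at most $2^{1-131M}\le2^{-c'n^{1/3}}$. ∎

## 6 Concluding Remarks

We showed that convolution hashing has worst-case expected maximum load $N^{\Theta(1)}$, and that the lower bound holds for every seed. As a consequence, the all-cells test of the BGP algorithm cannot be combined with the hash functions of UniWit at polynomial cost. This does not affect guarantees that concern a single random cell, and it does not rule out exactly uniform generators of a different design.

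Our smallest example has keys of about $1.7\times10^7$ bits, so it says little about formulas met in practice. We have not optimized the constants, and the true exponent of the load remains open. It is also open whether $n^{1/3}$ can be replaced by $n$ in Theorem 4. Finally, Lemma 2 depends on the additivity of $f\mapsto f^Q$. An integer substitute for this step would be a natural route to a polynomial lower bound for hashing modulo a prime.
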